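\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\act}[1]{\langle #1\rangle}
\newcommand{\conv}{\operatorname{conv}}

\title{The Optimal Number of Cycles of Block Linear Oracle Methods\\ for Convex Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many cycles over the blocks are needed to minimize a smooth convex function to high accuracy over a product of $N$ compact convex sets of dimension $b$, each known only through its linear minimization oracle. For deterministic methods that use polynomially many gradients, and for $b$ at least polylogarithmic in $N$, the answer is $\min\{Nb,\,b^{5/4}\sqrt N\}$ up to logarithmic factors. The upper bound requires neither strong convexity nor polyhedrality. The lower bound allows any adaptive order of the blocks, and shows that an error of order $1/k$ can persist for that many cycles. Thus block decomposition reduces the worst-case number of cycles only when the number of blocks exceeds the square root of their dimension.
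\end{abstract}

\section{Introduction}
Many large convex programs have a feasible set that is a product of $N$ blocks, on each of which linear functions are easy to minimize. Dantzig--Wolfe decomposition \cite{DW} and the block versions of the conditional gradient method \cite{FW,LJSP,BPS} are designed for this situation. When the linear oracles are the expensive part, the natural unit of cost is the \emph{cycle}, in which every block is called once. It corresponds to one pass over the data, or to one round of work for $N$ processors.

Beck, Pauwels and Sabach \cite{BPS} proved that the Cyclic Block Conditional Gradient (CBCG) method has error $O(1/k)$ after $k$ cycles, deterministically and for any order of the blocks. Their constants grow with $N$. They asked whether this growth can be removed, and when the convergence can be made linear. Later work improved the constants \cite{BPW} and obtained linear rates under additional geometric assumptions \cite{BRZ}. These results concern particular algorithms. Behind them lie three questions about the cyclic rule itself:
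\begin{itemize}
\item For how many cycles can a sublinear rate be forced on every method?
\item How must the cost of an accurate solution depend on the number and size of the blocks?
\item When does separate access to the blocks save cycles?
\end{itemize}

For blocks of dimension $b$, the known bounds are far apart. The classical $\Omega(1/k)$ example \cite{J} lasts for about $b$ cycles. Cutting-plane methods \cite{GLS,LSW,Log} ignore the product structure and need about $Nb$ cycles. Dong, Jiang, Lee, Padmanabhan and Ye \cite{DJLPY} solve decomposable problems with about $Nb$ block separation queries in total, but they choose these queries one at a time, so their bound on the number of cycles is again $Nb$. Interior-point methods \cite{NN} take about $\sqrt{Nb}$ steps. Each step needs derivatives of a barrier for every block, which a linear oracle does not provide.

In this work we close the gap. Up to logarithmic factors, the number of cycles that a deterministic method needs in order to reach high accuracy is
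\begin{equation}\label{eq:main}
\min\big\{Nb,\ b^{5/4}\sqrt N\big\}.
\end{equation}
The upper bound (Theorem \ref{T:upper}) holds for all $N$ and $b$. The lower bound (Theorem \ref{T:lower}) holds once $b$ is at least polylogarithmic in $N$ and in the number of gradient evaluations.

Our method averages the dual iterates of a cutting-plane scheme. It may happen that none of these iterates is feasible. However, each block is infeasible only rarely, and the slack that it accumulates in other rounds compensates for its moderate violations. The main new ingredient is a potential which shows that large violations are rare in all blocks together. Entropic barriers \cite{BE} of outer approximations are also used in \cite{DJLPY}. Reweighting the offending blocks follows Clarkson \cite{C}, and discarding rounds with large violations is reminiscent of width reduction \cite{CKMST}. The lower bound uses a resisting oracle \cite{NY}, and it conceals most of each block behind the answers of a ball, in the spirit of \cite{BF}. Lower bounds on rounds in other oracle models appear in \cite{WS,BJLLS}.

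Section \ref{S:model} describes the model and the method. Section \ref{S:aux} collects auxiliary results. The upper and lower bounds are proved in Sections \ref{S:upper} and \ref{S:lower}, and Section \ref{S:disc} discusses their consequences and limitations.

\medskip
{\bf Conventions.} Norms are Euclidean, and $x_i$ is the $i$th block of $x$. The unit ball of $\R^b$ is $B$. We put $d=b+1$ and $e=(0,\ldots,0,1)\in\R^d$. For $p\in\R^b$ we write $\hat p=(p,1)\in\R^d$, and for $x\in\R^{Nb}$ we write $\hat x=(\hat x_1,\ldots,\hat x_N)$. The conjugate of a convex function $\Phi$ is $\Phi^*$. All constants hidden in $O(\cdot)$ are absolute.

\section{The Oracle Model and the Algorithm}\label{S:model}
\subsection{The Problem and the Class of Methods}
The problem of interest is
\begin{equation}\label{eq:P}
f_*=\min\{f(x):\ x\in X=X_1\times\cdots\times X_N\}.
\end{equation}

\begin{assumption}\label{A}
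\emph{(i)} Each $X_i\subseteq B$ is nonempty, compact and convex.
\emph{(ii)} The function $f:\R^{Nb}\to\R$ is convex, its gradient is $1$-Lipschitz, and $\norm{\nabla f(0)}\le\sqrt N$.
\end{assumption}

The numerical bounds only fix the scale. They give $\norm{\nabla f}\le2\sqrt N$ on $B^N$, so $f$ varies by at most $4N$ on this set.

A \emph{call} to block $i$ takes $c\in\R^b$ and returns some minimizer of $\act{c,\cdot}$ over $X_i$. An \emph{evaluation} returns $f$ and $\nabla f$ at a chosen point. A \emph{deterministic cyclic method} chooses each call or evaluation as an arbitrary function of all previous answers, and finally outputs a point. Its calls are divided into consecutive \emph{cycles}, in each of which every block is called at most once.

\begin{remark}
The order within a cycle may depend on answers received during that cycle, and evaluations may be made between any two calls. The class therefore contains CBCG, parallel methods, and column generation methods that reoptimize over all points found so far.
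\end{remark}

\subsection{Tests and Entropy Functions}
The method works with the cones
\[
K_i=\{y\in\R^d:\ \act{y,\hat p}\ge0\ \text{ for all } p\in X_i\}.
\]
One call \emph{tests} whether a vector $y$ lies in $K_i$. A failed test gives a \emph{witness} $p\in X_i$ with $\act{y,\hat p}<0$. Every witness is stored in a finite set $A_i\subseteq X_i$, and we write
\[
U=\min\{f(x):\ x\in\conv A_1\times\cdots\times\conv A_N\}\ \ge f_*.
\]

Let $\varphi\ge0$ be a log-concave function on $\R^d$ with compact support and $0<\int\varphi\le1$. Its \emph{entropy function} is
\[
I_\varphi(y)=\sup_{\theta\in\R^d}\Big\{\act{\theta,y}-\log\int \exp(\act{\theta,z})\varphi(z)\,dz\Big\}\ \ge0.
\]
We use the following standard facts on exponential families \cite{BN}. The function $I_\varphi$ is closed and convex. It is smooth on the interior of the support of $\varphi$ and infinite elsewhere. For an interior point $y$ and $\theta=\nabla I_\varphi(y)$, the probability density proportional to $\exp(\act{\theta,z})\varphi(z)$ has mean $y$ and covariance $\nabla^2I_\varphi(y)^{-1}$. We call this density the \emph{tilt of $\varphi$ at $y$}.

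\subsection{The Averaged Block Cutting (ABC) Method}\label{SS:alg}
The method runs in stages. A stage receives a number $\Delta$ with $U-f_*\le\Delta\le4N$, and it enlarges the sets $A_i$ until $U-f_*\le\Delta/2$. Its parameters are
\begin{gather*}
r=\frac{\Delta}{32N},\qquad \rho=4\sqrt N,\qquad D=d\log\frac\rho r,\qquad \beta=\frac{32ND}{\Delta},\\
L=\Big\lceil\log_2\frac{4\rho}r\Big\rceil,\qquad R=320D\log(2N),\qquad \delta=\min\Big\{\frac12,\frac{d^{1/4}}{\sqrt N}\Big\},\\
M=(L+1)T,\qquad \Lambda=1+\log\frac M\delta,\qquad \tau=\frac{400\sqrt d\,(\Lambda+1)}{\delta},\qquad \kappa=\frac1{32\delta M},
\end{gather*}
where $T$ is the smallest positive integer such that
\begin{equation}\label{eq:T}
T\ge2R\tau\qquad\text{and}\qquad T\ge21000\,ND\delta(L+1).
\end{equation}
Such an integer exists because $\tau$ grows only logarithmically with $T$. Note that $r\le1/8$, $\rho/r\ge32$, $D\ge3d$ and $T\ge8R\ge40D$.

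A stage consists of rounds, which are either accepted or rejected. An \emph{epoch} lasts until it contains $T$ accepted rounds. At any time, $\varphi_i$ denotes the uniform probability density on $\{z\in\R^d:\norm z\le\rho\}$, set to zero wherever $\act{z,\hat p}<0$ for some $p\in A_i$.

\bigskip
\noindent\fbox{\parbox{0.96\textwidth}{
{\bf ABC: One Stage of the Averaged Block Cutting Method}\\
{\bf Initialization.} $w_1=\cdots=w_N=1$ and $\mathcal S=\emptyset$.\\
{\bf General Step.} For rounds $t=1,2,\ldots,M$, with $k$ the index of the current epoch:
\begin{itemize}
\item[(i)] Define, for $y\in\R^{Nd}$ and $x\in\R^{Nb}$,
\begin{gather*}
P_t(y)=\kappa\sum_{s\in\mathcal S}\sum_{i}I_{\psi_{i,s}}\big((1-\delta)y_i^s+\delta y_i\big),\\
\Phi_t(y)=\sum_i w_iI_{\varphi_i}(y_i)+P_t(y),\qquad G_t(x)=\beta^{-1}\Phi_t^*(-\beta\hat x).
\end{gather*}
Find $x^t\in B^N$ such that
\begin{equation}\label{eq:master}
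\max_{x\in B^N}\act{\nabla(f+G_t)(x^t),x^t-x}\le1/(\beta M).
\end{equation}
Put $y^t=\nabla\Phi_t^*(-\beta\hat x^t)$. Let $\pi_i^t$ be the tilt of $\varphi_i$ at $y_i^t$, let $C_i^t$ be its covariance, and put $\sigma_i^t(p)=\act{\hat p,C_i^t\hat p}^{1/2}$.
\item[(ii)] If $k\ge2$, test $y_i^t+\tau q_i^{k-1}$ for every $i$. If block $i$ returns a witness $p$, multiply each $\psi_{i,s}(z)$, $s\in\mathcal S$, by $\exp(-\max\{g(z),0\})$, where
\begin{equation}\label{eq:soft}
g(z)=-\act{z-(1-\delta)y_i^s,\hat p}/\sigma_i^s(p)-\Lambda.
\end{equation}
If any of these tests fails, the round is \emph{rejected} and ends here.
\item[(iii)] Otherwise the round is \emph{accepted}. Add $t$ to $\mathcal S$ and put $\psi_{i,t}=\pi_i^t$. For every $i$, choose a probe $v_i^t$ and test both points $y_i^t\pm v_i^t/10$. If one of them fails, block $i$ \emph{misses}, and $w_i$ is multiplied by $1+1/(160D)$. If no block misses, stop.
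\item[(iv)] If epoch $k$ is complete, put $q_i^k=re+T^{-1}\sum_s y_i^s$, where $s$ runs over the accepted rounds of this epoch in which block $i$ did not miss. If $k=L$, stop.
\end{itemize}}}
\bigskip

The probes are chosen by multiplicative weights. Fix an $(r/\rho)$-net $\mathcal N$ of $B$ with at most $(3\rho/r)^b$ points. We say that $v_i^t$ \emph{overlooks} $p\in\mathcal N$ if
\[
|\act{v_i^t,\hat p}|<\sigma_i^t(p)/(20\sqrt d).
\]
Give $p$ the weight $2^n$, where $n$ is the number of earlier probes of block $i$ in the current epoch that overlooked $p$. Take $v_i^t=(C_i^t)^{1/2}u$, where $u$ is a unit vector for which the overlooked points carry at most $1/20$ of the total weight. Lemma \ref{L:probe} shows that such a vector exists.

Step (i) is well defined. Indeed, $\psi_{i,s}$ keeps the support that $\varphi_i$ had in round $s$, and the supports of the $\varphi_i$ only shrink. Hence the domain of $\Phi_t$ is the product of the interiors of the current supports, each of which contains $e$. Since every tilt of $\varphi_i$ has covariance at most $\rho^2I$, the function $\Phi_t$ is $\rho^{-2}$-strongly convex. Therefore $\nabla G_t$ is $\beta\rho^2$-Lipschitz, and
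\begin{equation}\label{eq:grad}
\nabla\Phi_t(y^t)=-\beta\hat x^t.
\end{equation}

Given $\varepsilon\in(0,1]$, the complete ABC method spends one cycle to put a point in each $A_i$. It then runs stages with $\Delta=4N,2N,N,\ldots$ as long as $\Delta>\varepsilon/2$. It returns an $(\varepsilon/2)$-minimizer of $f$ over $\prod_i\conv A_i$.

\section{The Dual Bound and Auxiliary Results}\label{S:aux}
Optimality will be certified through the convex function
\[
h(y)=\max_{x\in B^N}\{\act{y,\hat x}-f(x)\},\qquad y\in\R^{Nd}.
\]
Adding $ce$ to every block of $y$ increases $h(y)$ by $cN$.

\begin{lemma}\label{L:dual}
\emph{(a)} If $y_i\in K_i$ for all $i$, then $h(y)\ge-f_*$. If $\act{y_i,\hat p}\ge0$ for all $i$ and all $p\in A_i$, then $h(y)\ge-U$.

\emph{(b)} There is a vector $y^*$ with $h(y^*)=-U+\Delta/16$ such that, for every $i$, the ball of radius $r$ around $y_i^*$ lies in the support of $\varphi_i$.
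\end{lemma}
\begin{proof}
For (a), insert the corresponding minimizer of $f$ into the definition of $h$.

For (b), let $x$ attain $U$ and put $y_i=(\nabla_if(x),-\act{\nabla_if(x),x_i})$. Convexity gives $h(y)=-U$, and optimality gives $\act{y_i,\hat p}\ge0$ for $p\in A_i$. Take $y_i^*=y_i+2re$. The claims follow from $2rN=\Delta/16$, $\norm{\hat p}\le\sqrt2$ and $\norm{y_i}+3r\le3\sqrt N+3/8\le\rho$.
\end{proof}

We recall from \cite[Section 5]{LV} that linear images of log-concave distributions are log-concave, and that a real log-concave random variable $\xi$ with mean $0$ and variance $1$ has density at most $1$ and satisfies
\begin{equation}\label{eq:lc}
\PP(\xi\le0)\ge\exp(-1),\qquad \PP(|\xi|>a)\le\exp(1-a)\quad(a\ge1).
\end{equation}
In particular, $\PP(\xi\le-1/10)\ge1/4$.

\begin{lemma}\label{L:ent}
Let $\pi$ be the tilt of $\varphi$ at $y$.

\emph{(a)} Every probability density $\nu$ with mean $y$ satisfies $I_\varphi(y)\le\int\nu\log(\nu/\varphi)$.

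\emph{(b)} If $0\le\chi\le1$ and $\E_\pi\chi>0$, then for all $y'$,
\[
I_{\varphi\chi}(y')\ge I_\varphi(y)+\act{\nabla I_\varphi(y),y'-y}-\log\E_\pi\chi.
\]
\end{lemma}
\begin{proof}
By Jensen's inequality, $\log\int\exp(\act{\theta,z})\varphi(z)\,dz\ge\act{\theta,y}-\int\nu\log(\nu/\varphi)$ for every $\theta$, which gives (a). For (b), take $\theta=\nabla I_\varphi(y)$ in the definition of $I_{\varphi\chi}(y')$.
\end{proof}

\begin{lemma}\label{L:probe}
The probes exist. In each epoch and each block, a given point of $\mathcal N$ is overlooked at most $T/8$ times.
\end{lemma}
\begin{proof}
A uniformly distributed unit vector $u\in\R^d$ satisfies $\PP(|u_1|<a/\sqrt d)\le a$. Hence $(C_i^t)^{1/2}u$ overlooks each point with probability at most $1/20$, and a suitable $u$ exists by averaging.

Each probe increases the total weight by a factor of at most $21/20$. So a point is overlooked at most $\log_2|\mathcal N|+T\log_2(21/20)\le2D+0.071T\le T/8$ times.
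\end{proof}

\section{Convergence Analysis of the ABC Method}\label{S:upper}
Fix a stage. Let $U_0$ and $U_1$ be the values of $U$ at its beginning and at its end. Let $y^*$ be given by Lemma \ref{L:dual}(b) for the final sets $A_i$. Lemma \ref{L:ent}(a), applied to the uniform density on the ball of radius $r$ around $y_i^*$, shows that at all times
\begin{equation}\label{eq:ID}
I_{\varphi_i}(y_i^*)\le D.
\end{equation}
Since $h(y^t)\ge-U_0$ and $U_0-U_1\le\Delta$, we also have
\begin{equation}\label{eq:hgap}
\beta\big(h(y^*)-h(y^t)\big)\le\tfrac{17}{16}\beta\Delta=34ND.
\end{equation}
We denote by $w_i^t$ the weights at the start of round $t$, and by $W_t$ their sum.

\subsection{The Potential}
We first record the optimality condition provided by step (i).

\begin{lemma}\label{L:opt}
For every round $t$ and every $y$,
\[
\act{\nabla\Phi_t(y^t),y-y^t}+\beta h(y)-\beta h(y^t)\ge-1/M.
\]
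\end{lemma}
\begin{proof}
We have $\act{\nabla G_t(x^t),x-x^t}=-\act{y^t,\hat x-\hat x^t}$. So \eqref{eq:master} and the convexity of $f$ give $h(y^t)\le\act{y^t,\hat x^t}-f(x^t)+1/(\beta M)$. Combine this with $h(y)\ge\act{y,\hat x^t}-f(x^t)$ and \eqref{eq:grad}.
\end{proof}

In round $t$, each function $\varphi_i$ or $\psi_{i,s}$ that occurs in $\Phi_t$ is multiplied by a factor $\chi\le1$. Consider the number $-\log\E\chi\ge0$, where the expectation is under the tilt at $y_i^t$ or at $(1-\delta)y_i^s+\delta y_i^t$, respectively. The \emph{gain} $\gamma_t$ is the sum of these numbers, weighted by $w_i^t$ or by $\kappa$ as in $\Phi_t$. Raising the weights and adding new terms can only increase $\Phi_t$, because entropy functions are nonnegative. Lemmas \ref{L:ent}(b) and \ref{L:opt} therefore give
\begin{equation}\label{eq:step}
\Phi_{t+1}(y)+\beta h(y)\ge\Phi_t(y^t)+\beta h(y^t)+\gamma_t-1/M\qquad\text{for all }y.
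\end{equation}

\begin{lemma}\label{L:cut}
If a test of block $i$ fails in round $t$, then $\varphi_i$ contributes at least $w_i^t/4$ to $\gamma_t$.
\end{lemma}
\begin{proof}
A block that does not miss in an accepted round $s$ has $y_i^s\in K_i$. Hence $q_i^k\in K_i$ for every $k$, and a witness $p$ found in step (ii) satisfies $\act{y_i^t,\hat p}<0$. A witness found in step (iii) satisfies $\act{y_i^t,\hat p}<|\act{v_i^t,\hat p}|/10\le\sigma_i^t(p)/10$. In both cases the halfspace $\act{z,\hat p}<0$ has $\pi_i^t$-probability at least $1/4$. It remains to note that $-\log(3/4)\ge1/4$.
\end{proof}

The next lemma is the central estimate. The terms of $P_t$ have total weight of order $1/\delta$ in each block, and yet they do not change the order of magnitude of the potential.

\begin{lemma}[Bounded potential]\label{L:pot}
Throughout the stage, $P_t(y^*)\le2ND$ and $W_t\le2N$. Moreover, $\sum_t\gamma_t\le40ND$.
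\end{lemma}
\begin{proof}
The first two bounds hold for $t=1$. Assume that they hold in rounds $1,\ldots,t$.

Fix an accepted round $s\le t$, and let $\theta_i$ be the gradient of $I_{\varphi_i}$ at $y_i^s$ in that round. Apply Lemma \ref{L:opt} with $y=y^*$. Since $P_s$ is convex and nonnegative, \eqref{eq:hgap} yields
\begin{equation}\label{eq:central}
\sum_iw_i^s\act{\theta_i,y_i^s-y_i^*}\le P_s(y^*)+34ND+1\le37ND.
\end{equation}
Let $\zeta$ have density $\pi_i^s$, and let $\nu_i$ be the density of $(1-\delta)\zeta+\delta y_i^*$. The density $\pi_i^s$ is proportional to $\exp(\act{\theta_i,z})$ on a convex set that contains $y_i^*$. A change of variables therefore gives
\[
a_i:=\int\nu_i\log\frac{\nu_i}{\pi_i^s}=-d\log(1-\delta)+\delta\act{\theta_i,y_i^s-y_i^*}.
\]
Relative entropies are nonnegative, $w_i^s\ge1$, and $-\log(1-\delta)\le2\delta$. Hence, by \eqref{eq:central},
\[
\sum_ia_i\le\sum_iw_i^sa_i\le\delta(4Nd+37ND).
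\]

Now consider one of the at most $M$ factors by which $\psi_{i,s}$ has been multiplied, with witness $p$ and function $g$ as in \eqref{eq:soft}. Since $\act{y_i^*,\hat p}\ge0$,
\[
g\big((1-\delta)\zeta+\delta y_i^*\big)\le\frac{|\act{\zeta-y_i^s,\hat p}|}{\sigma_i^s(p)}-\Lambda.
\]
By \eqref{eq:lc}, $\E_{\nu_i}\max\{g,0\}\le\exp(1-\Lambda)=\delta/M$. Lemma \ref{L:ent}(a) now gives
\[
\sum_iI_{\psi_{i,s}}\big((1-\delta)y_i^s+\delta y_i^*\big)\le\sum_i(a_i+\delta)\le42\,\delta ND.
\]
Summing over at most $M$ values of $s$ and multiplying by $\kappa$, we obtain $P_{t+1}(y^*)\le2ND$.

Next, apply \eqref{eq:step} with $y=y^{s+1}$ in each round $s<t$, and with $y=y^*$ in round $t$. Adding these inequalities and using $\Phi_1\ge0$, \eqref{eq:ID} and \eqref{eq:hgap}, we get
\begin{equation}\label{eq:total}
\sum_{s\le t}\gamma_s\le\Phi_{t+1}(y^*)+34ND+1\le W_{t+1}D+37ND.
\end{equation}
A miss of block $i$ increases the sum of the weights by $w_i/(160D)$, and by Lemma \ref{L:cut} it contributes at least $w_i/4$ to the gain. Thus the left-hand side of \eqref{eq:total} is at least $40D(W_{t+1}-N)$. It follows that $W_{t+1}\le77N/39\le2N$. This completes the induction, and \eqref{eq:total} bounds the total gain.
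\end{proof}

\begin{corollary}\label{C:pot}
Every block misses at most $R$ times. The stage has at most $160ND+1$ rounds. In every round, $h(y^t)\le-U_1+\Delta/4$.
\end{corollary}
\begin{proof}
The first claim follows from $w_i\le2N$. Every round except possibly the last contains a failed test, so the second claim follows from Lemmas \ref{L:cut} and \ref{L:pot}. Finally, Lemma \ref{L:opt} and the convexity of $\Phi_t\ge0$ give
\[
\beta h(y^t)\le\beta h(y^*)+\Phi_t(y^*)+1\le\beta h(y^*)+5ND,
\]
so that $h(y^t)\le-U_1+\Delta/16+5\Delta/32$.
\end{proof}

\subsection{Rejected Rounds}
A rejected round affects many of the functions $\psi_{i,s}$ at once, and so it has a large gain.

\begin{lemma}\label{L:rej}
Fewer than $T$ rounds are rejected.
\end{lemma}
\begin{proof}
Suppose that round $t$ of epoch $k$ is rejected because block $i$ returns the witness $p$. Put $a=\act{q_i^{k-1},\hat p}\ge r$, so that $\act{y_i^t,\hat p}<-\tau a$. Choose $p'\in\mathcal N$ with $\norm{p-p'}\le r/\rho$.

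Let $\mathcal J$ be the set of accepted rounds of epoch $k-1$ in which block $i$ did not miss and its probe did not overlook $p'$. By Lemma \ref{L:probe} and Corollary \ref{C:pot}, $|\mathcal J|\ge3T/4$. We have $\norm{v_i^s}\le\rho$, and $\sigma_i^s$ is $\rho$-Lipschitz. Hence, for $s\in\mathcal J$,
\[
\act{y_i^s,\hat p}\ge\frac{|\act{v_i^s,\hat p}|}{10}\ge\frac{\sigma_i^s(p)}{200\sqrt d}-\frac r5.
\]
The other rounds that enter $q_i^{k-1}$ make nonnegative contributions to $a$, and the term $re$ contributes $r$. Therefore
\[
\sum_{s\in\mathcal J}\sigma_i^s(p)\le200\sqrt d\,Ta.
\]
At most $T/2$ of these terms exceed $400\sqrt d\,a$, so at least $T/4$ do not. For each of the latter, the affine function \eqref{eq:soft} satisfies
\[
g\big((1-\delta)y_i^s+\delta y_i^t\big)=-\frac{\delta\act{y_i^t,\hat p}}{\sigma_i^s(p)}-\Lambda\ge\frac{\delta\tau}{400\sqrt d}-\Lambda=1.
\]
The tilt of $\psi_{i,s}$ at $(1-\delta)y_i^s+\delta y_i^t$ is log-concave and has this point as its mean. By \eqref{eq:lc}, it gives probability at least $\exp(-1)$ to the event $g\ge1$. Thus
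\[
-\log\E\exp(-\max\{g,0\})\ge-\log\big(1-\exp(-1)+\exp(-2)\big)\ge1/4.
\]
We conclude that $\gamma_t\ge\kappa T/16=1/(512\,\delta(L+1))$. By Lemma \ref{L:pot} and \eqref{eq:T}, the number of rejected rounds is at most $20480\,ND\delta(L+1)<T$.
\end{proof}

\subsection{The Complexity Estimate}
\begin{lemma}\label{L:half}
At the end of the stage, $U_1-f_*\le\Delta/2$.
\end{lemma}
\begin{proof}
If the stage stops in step (iii), then $y_i^t\in K_i$ for all $i$. Lemma \ref{L:dual}(a) and Corollary \ref{C:pot} give $U_1-f_*\le\Delta/4$.

Otherwise, Lemma \ref{L:rej} shows that all $L$ epochs are completed within the $M$ rounds. Let $z^k$ be the average of $y^t$ over the accepted rounds of epoch $k$. Then $z_i^k+re-q_i^k$ is $1/T$ times the sum of the vectors $y_i^t$ at which block $i$ missed during that epoch. There are at most $R$ of these vectors.

For $k\ge2$, each of them satisfies $y_i^t+\tau q_i^{k-1}\in K_i$. Since $R\tau/T\le1/2$ and $q_i^{k-1}\in K_i$,
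\[
z_i^k+re-q_i^k+\tfrac12q_i^{k-1}\in K_i\qquad(2\le k\le L).
\]
For $k=1$, the bound $\norm{y_i^t}\le\rho$ gives $z_i^1+re-q_i^1+2\rho e\in K_i$. Multiply the $k$th inclusion by $2^k$ and add. The terms $q_i^k$ telescope to $-2^Lq_i^L$, which may be dropped because $q_i^L\in K_i$. As $2^L\ge4\rho/r$, the average $\bar y=\sum_k2^kz^k/\sum_k2^k$ satisfies
\[
\bar y_i+2re\in K_i\qquad\text{for all }i.
\]
By Lemma \ref{L:dual}(a), Corollary \ref{C:pot} and the convexity of $h$,
\[
-f_*\le h(\bar y)+2rN\le-U_1+\Delta/4+\Delta/16.\qedhere
\]
\end{proof}

\begin{theorem}[Cycle complexity of ABC]\label{T:upper}
Let Assumption \ref{A} hold, let $\varepsilon\in(0,1]$, and put $\lambda=\log(4Nb/\varepsilon)$. The ABC method is deterministic and returns $x\in X$ with $f(x)-f_*\le\varepsilon$ after
\[
O\Big(\min\big\{Nb,\ b^{5/4}\sqrt N\big\}\,\lambda^5\Big)
\]
cycles and $O(N^2b^2\lambda^3)$ evaluations. The calls of each cycle can be made in parallel.
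\end{theorem}
\begin{proof}
Correctness follows from Lemma \ref{L:half}. There are $O(\lambda)$ stages, and each round takes at most three cycles.

In every stage $D=O(b\lambda)$, $L=O(\lambda)$ and $R=O(b\lambda^2)$. By Corollary \ref{C:pot}, a stage has $O(Nb\lambda)$ rounds. This proves the cycle bound when $N\le4\sqrt d$. When $N>4\sqrt d$ we have $\delta=d^{1/4}/\sqrt N$, and \eqref{eq:T} gives
\[
T=O\big(\lambda^3(d^{3/2}/\delta+Nd\delta)\big)=O\big(b^{5/4}\sqrt N\lambda^3\big).
\]
A stage then has at most $M=O(b^{5/4}\sqrt N\lambda^4)$ rounds.

It remains to count evaluations. The function $f+G_t$ has a Lipschitz gradient with constant $H=1+\beta\rho^2$. It varies by at most $4N+2N\rho$ on $B^N$, a set of squared diameter $4N$. Put $\eta=1/(\beta M)$. If \eqref{eq:master} fails at a point, then a conditional gradient step of size $\eta/(4NH)$ decreases $f+G_t$ by more than $\eta^2/(8NH)$. So it suffices to minimize $f+G_t$ to this accuracy. The center of gravity method reduces the error of an $n$-dimensional convex problem by a factor $a$ with $O(n\log a)$ evaluations \cite{NY}. Hence each round needs $O(Nb\lambda)$ evaluations, and so does the final minimization. There are $O(Nb\lambda^2)$ rounds in all.
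\end{proof}

\section{A Matching Lower Bound}\label{S:lower}
Fix a deterministic cyclic method that uses at most $k\ge1$ cycles and $Q\ge1$ evaluations. We construct an instance in which the blocks that matter become relevant one after another, and each of them absorbs about $b$ cycles.

Let $m$ be the power of two with $b/4\le m<b/2$, and put
\[
\mu=4\sqrt{\log(2NbQ)},\qquad\Gamma=\frac{\sqrt{2m}}{\mu},\qquad J=\Big\lceil\frac{8k}m\Big\rceil.
\]
Until Theorem \ref{T:lower} we assume that
\begin{equation}\label{eq:cond}
\Gamma\ge128\mu^3,\qquad J\le\lceil N/2\rceil,\qquad J^2\le\frac{N\Gamma}{512\mu}.
\end{equation}
All blocks lie in a fixed subspace $\R\times\R^{2m}$ of $\R^b$, whose points we write as $(\alpha,\xi)$. They have radius at most $2\Gamma$, and we rescale at the end. Let
\[
V=\{(\alpha,\xi):\ \norm\xi\le\alpha\le1\}.
\]

\subsection{The Resisting Oracles}
A \emph{key} consists of two independent uniformly random diagonal sign matrices $S,S'$ of order $2m$, together with independent uniformly random signs $u_1,\ldots,u_m$. Let $\mathsf H$ be an orthogonal matrix with entries $\pm1/\sqrt{2m}$. Denote the columns of $S\mathsf HS'$ by $e_{j,+},e_{j,-}$, $j=1,\ldots,m$, and put
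\[
g=\sum_{j=1}^m\Big(e_{j,-u_j}+\frac\mu\Gamma\,e_{j,u_j}\Big).
\]
The $2m$ points $(1,\Gamma e_{j,\pm})$ are the \emph{candidates}. The $m$ points $(1,\Gamma e_{j,u_j})$ are the \emph{true} candidates.

\begin{lemma}\label{L:key}
Fix $v\in\R^{2m}$. With probability at least $1-2b\exp(-\mu^2/2)$,
\begin{equation}\label{eq:key}
\Gamma|\act{v,e_{j,\pm}}|\le\norm v\quad\text{for all columns},\qquad\text{and}\qquad|\act{v,g}|\le\mu\norm v.
\end{equation}
\end{lemma}
\begin{proof}
By Hoeffding's inequality, a sum of independent signs with coefficient vector $c$ exceeds $\mu\norm c$ in absolute value with probability at most $2\exp(-\mu^2/2)$. For a column, use the signs in $S$, for which $\norm c=\norm v/\sqrt{2m}$. For $g$, condition on $S$ and $u$ and use the signs in $S'$, for which $\norm c\le\norm v$.
\end{proof}

Divide the run into $J$ \emph{periods} of $m/8$ cycles, adding empty cycles if necessary. Treat the output as one more evaluation, made in the last period. At the start of period $l$, \emph{activate} a block $i_l$, chosen uniformly among those not yet activated, and draw a fresh key for it. Denote its vector $g$ by $g_l$. Define
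\[
X_{i_l}=\conv\big(\{0\}\cup\{\text{earlier answers of block }i_l\}\cup\{\text{true candidates}\}\big),
\]
and let $x^*_{i_l}$ be the average of the true candidates. For the blocks that are never activated, put $X_i=V$ and $x_i^*=0$.

\medskip
{\bf Calls.} A block that is not yet activated answers the call $c=(c_0,c')$ with a minimizer over $V$, of the form $0$ or $(1,\xi)$ with $\xi$ a multiple of $c'$. An activated block answers with a minimizer over $X_i$.

During period $l$, block $i_l$ does so as follows. It scans the candidates in increasing order of $\act{c,\cdot}$ until it meets a true one. It \emph{exposes} the sign $u_j$ of each candidate that it scans. It then returns the best point among this true candidate, $0$, and its answers before activation. All remaining signs are exposed when the period ends.

\medskip
{\bf Evaluations.} At a given moment of period $l$, let $Y$ be the set of all $z$ such that:
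\begin{itemize}
\item $z_{i_n}=x^*_{i_n}$ for $n<l$;
\item $z_{i_l}=\big(1,\frac\Gamma m\sum_j(\omega_{j,+}e_{j,+}+\omega_{j,-}e_{j,-})\big)$, where $\omega\ge0$, $\omega_{j,+}+\omega_{j,-}=1$, and $\omega_{j,u_j}=1$ whenever $u_j$ is exposed;
\item the other blocks $z_i=(\alpha_i,\xi_i)$ lie in $V$, and their $\alpha_i$ have sum at most $J-l$.
\end{itemize}
This set is compact and convex. The points allowed in the second item lie in $V$, since $\Gamma\le\sqrt m$. Hence $Y$ only shrinks over time, also when a new period begins, and it always contains $x^*$.

Let $\mathcal P$ be the set of projections computed in earlier evaluations. To answer an evaluation at $x$, compute the projection $\bar x$ of $x$ onto $\conv(\mathcal P\cup Y)$. Return the value $\frac12\norm{x-\bar x}^2$ and the gradient $x-\bar x$, and add $\bar x$ to $\mathcal P$. The point $\bar x$ is a convex combination of earlier projections and one point of $Y$. We call the latter a \emph{recorded point}.

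All ties are broken without reference to unexposed signs. This defines a process on a finite probability space. At its end, set
\[
Z=\conv(\mathcal P\cup\{x^*\}),\qquad f(x)=\tfrac12\operatorname{dist}(x,Z)^2.
\]

\subsection{Analysis of the Construction}
For $z$ with blocks $z_i=(\alpha_i,\xi_i)$, define the linear function
\[
\ell(z)=\sum_{l=1}^J\big(\mu\,\alpha_{i_l}-\act{g_l,\xi_{i_l}}\big).
\]

\begin{lemma}\label{L:sep}
There is an outcome of the process for which:
\begin{itemize}
\item[\emph{(a)}] all answers are correct for the instance $(f,X)$;
\item[\emph{(b)}] $\ell\ge0$ on $X$;
\item[\emph{(c)}] $\ell\le-\Gamma/32$ on $\mathcal P$.
\end{itemize}
\end{lemma}
\begin{proof}
We consider four events.

(E1) For each $l$, the key of period $l$ satisfies \eqref{eq:key} for the vector $c'$ of every earlier call to block $i_l$, and for the vector $\xi_{i_l}$ of every earlier recorded point. These vectors are fixed before the key is drawn. So (E1) fails with probability at most $2bJ(k+Q+1)\exp(-\mu^2/2)$.

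(E2) In each period, the calls expose at most $m/2$ signs. A newly exposed sign ends the current scan with conditional probability $1/2$, and there are at most $m/8$ scans. Failure in a given period therefore requires at most $m/8$ successes in $m/2$ fair trials. By Hoeffding's inequality, (E2) fails with probability at most $J\exp(-m/16)$.

(E3) Every point that is recorded while at least $m/2$ signs are unexposed satisfies $\sum_j\omega_{j,-u_j}\ge m/8$. Given the history, the unexposed signs contribute independent terms in $[0,1]$ with mean $1/2$. So (E3) fails with probability at most $(Q+1)\exp(-m/16)$.

(E4) Every point recorded in a period $l$ satisfies $\sum_{n>l}\alpha_{i_n}\le4J^2/N+\mu^2$. Each later block $i_n$ is uniform among at least $N/2$ blocks, whose $\alpha_i\in[0,1]$ have sum at most $J$. The conditional expectation of $\exp(\alpha_{i_n})$ is thus at most $1+4J/N$. By Markov's inequality applied to the product, (E4) fails with probability at most $(Q+1)\exp(-\mu^2)$.

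We have $\exp(-\mu^2/2)=(2NbQ)^{-8}$, and \eqref{eq:cond} gives $k\le Nb$ and $m/16\ge\mu^2$. The failure probabilities therefore have sum less than $1$. Fix an outcome in which all four events hold.

(a) By (E1), for a call made before activation every candidate has value at least $c_0-\norm{c'}$, which is at least the minimum over $V$. The other generators of $X_i$ lie in $V$. So the answer, which belongs to $X_i$, is a minimizer over $X_i$. Later calls are answered correctly by construction.

The sets $\conv(\mathcal P\cup Y)$ decrease over time, and they all contain $Z$. Each projection $\bar x$ lies in $Z$, so it is also the projection onto $Z$. Hence all evaluations are correct.

(b) The $l$th term of $\ell$ vanishes at $0$ and at the true candidates. By (E1), it is nonnegative at the earlier answers of block $i_l$.

(c) Every projection is a convex combination of recorded points, so it suffices to consider a point $z$ recorded in some period $l$. The terms of $\ell(z)$ with $n<l$ vanish. By (E2) and (E3), the $l$th term equals
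\[
-\frac{\Gamma-\mu}{m}\sum_j\omega_{j,-u_j}\le-\frac{\Gamma-\mu}8\le-\frac\Gamma{16}.
\]
By (E1), each term with $n>l$ is at most $2\mu\alpha_{i_n}$. By (E4) and \eqref{eq:cond}, these terms have sum at most $8\mu J^2/N+2\mu^3\le\Gamma/32$.
\end{proof}

\begin{theorem}[Duration of the sublinear regime]\label{T:lower}
There are absolute constants $c,C>0$ with the following property. Let $b\ge C\log^4(2NbQ)$ and
\[
1\le k\le c\,\min\Big\{Nb,\ \frac{b^{5/4}\sqrt N}{\sqrt{\log(2NbQ)}}\Big\}.
\]
For every deterministic cyclic method with at most $k$ cycles and $Q$ evaluations, there is an instance satisfying Assumption \ref{A} on which its output $x$ is infeasible or satisfies
\[
f(x)-f_*\ge\frac{c}{k+b}.
\]
\end{theorem}
\begin{proof}
For large $C$, the first condition in \eqref{eq:cond} holds. If $J=1$, it implies the other two. If $J\ge2$, then $J\le64k/b$, and the other two hold for small $c$ because $\Gamma/\mu\ge\sqrt{b/2}/\mu^2$.

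Take the instance of Lemma \ref{L:sep}. Since $x^*\in X\cap Z$, we have $f_*=0$. The projection $\bar x$ of the output onto $Z$ lies in $\mathcal P$. If $x\in X$, then $\ell(x-\bar x)\ge\Gamma/32$. As $\norm\ell^2\le J(\mu^2+2m)\le2Jb$, we get
\[
\operatorname{dist}(x,Z)\ge\frac{\Gamma}{32\sqrt{2Jb}}.
\]

Finally, carry out the whole construction with all sets scaled by $1/(2\Gamma)$. Then $X$ and $Z$ lie in $B^N$, so Assumption \ref{A} holds. The error is at least $2^{-14}/(Jb)$, and $Jb\le32k+b$.
\end{proof}

Theorems \ref{T:upper} and \ref{T:lower} together give the result announced in \eqref{eq:main}.

\begin{corollary}[Optimal number of cycles]\label{C:main}
Fix $a\ge3$. There is a constant $C_a$ such that the following holds whenever $b\ge C_a\log^4(2Nb)$ and $(Nb)^{-a}\le\varepsilon\le(Nb)^{-2}$. Among deterministic cyclic methods with at most $(Nb)^a$ evaluations, the least worst-case number of cycles needed to find an $\varepsilon$-optimal feasible point of \eqref{eq:P} is
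\[
\min\big\{Nb,\ b^{5/4}\sqrt N\big\},
\]
up to factors polylogarithmic in $Nb$.
\end{corollary}

\section{Discussion and Open Problems}\label{S:disc}
\subsection{Relation to Known Bounds}
We ignore logarithmic factors in this discussion. The estimates of \cite{BPS} are free of the block dimension, and they are sublinear. Theorem \ref{T:lower} shows that no choice of stepsizes, memory, or deterministic block order removes an error of order $1/k$ between cycle $b$ and the horizon \eqref{eq:main}. Theorem \ref{T:upper} shows that high accuracy is available as soon as this horizon is reached. In particular, no deterministic cyclic method with polynomially many evaluations converges linearly on the whole class at a rate independent of $N$.

Corollary \ref{C:main} has two regimes. When $N\le\sqrt b$, the optimal number of cycles is $Nb$, which a cutting-plane method attains by treating $X$ as a single set. Separate oracles, or one processor for each block, then bring no worst-case gain. This contrasts with the total of $Nb$ block queries that suffices in the setting of \cite{DJLPY}, where the same block may be queried many times in a row.

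When $N>\sqrt b$, decomposition saves a factor of exactly $\sqrt N/b^{1/4}$. For comparison, a short-step interior-point method with the universal barrier \cite{NN,LY} would take $b^{3/2}\sqrt N$ cycles even if $b$ calls were enough to obtain the barrier derivatives of a block.

The exponent $5/4$ has the same origin in both proofs. A generic unit vector detects only a $1/\sqrt b$ fraction of a fixed direction. This is the loss in Lemma \ref{L:probe}, and it is also what allows candidates of length about $\sqrt b$ to stay hidden in Lemma \ref{L:key}. In effect it replaces $N$ by $N\sqrt b$ in the expression $b\sqrt N$.

\subsection{Open Problems}
\begin{itemize}
\item {\bf Randomized methods.} Theorem \ref{T:lower} applies to every fixed sequence of permutations, but the instance depends on the method. It does not bound the expected cost of a randomized method, or the cost of a method that knows $f$ explicitly.
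\item {\bf Arithmetic cost.} Our bounds count calls and evaluations. The ABC method computes exact integrals and uses a net of exponential size, so it establishes the oracle complexity and is not proposed as a practical solver. An inexpensive method with the same number of cycles would be of interest.
\item {\bf Logarithmic factors.} We have not determined the exact dependence on $\log(1/\varepsilon)$, and the power $5$ in Theorem \ref{T:upper} is unlikely to be sharp.
\end{itemize}

\end{document}
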